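\documentclass[12pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[square,comma]{natbib}
\usepackage[a4paper,margin=3cm]{geometry}

\newtheorem{defn}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newcommand{\N}{\mathbb{N}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\ind}{\mathbf{1}}

\begin{document}

\begin{center}
{\Large\bf Random Search over Sequences:\\[3pt] A Reduction Lemma and Its Cost}

\bigskip
Claude. Autonomous unpublished manuscript
\end{center}

{\small
\noindent{\bf Abstract.}
Bhardwaj and Chatterjee show that, with finitely many alternatives, a deterministic rule that stops on every infinite sequence stops within a common bound. We extend this Reduction Lemma to a decision maker who randomizes and chooses which position to inspect next. Suppose that there are finitely many alternatives and that she stops almost surely on every sequence. Then for every $\varepsilon>0$ there is a lottery over bounded deterministic procedures which, at every sequence, has \textit{exactly} her choice probabilities and inspects each position at most $1+\varepsilon$ times as often. For arbitrary alternatives and domains, the same holds if the probability of searching beyond position $n$ vanishes uniformly. This condition is also necessary if the lottery must reproduce the whole search to within $\varepsilon$ in total variation. The factor $1+\varepsilon$ cannot be replaced by $1$. Requiring the tail of the lottery's bound to stay within a factor $8$ of the worst-case tail of the original search, down to probability $\delta$, multiplies inspections by $\Theta(\log(1/\delta))$ in the worst case.

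\medskip\noindent{\bf Keywords:} stopping rules, stochastic choice, search, Bernoulli factory

\medskip\noindent{\bf JEL Classification Numbers:} D01, D83
}

\section{Introduction}

In the model of \citet{RS}, a decision maker (DM) chooses from a finite list. \citet{BC} replace the list by an infinite sequence, so that the DM must end the search herself. Their main theorem, the Reduction Lemma, says that a deterministic rule which stops on every sequence depends on only a fixed number of initial entries. They point out that the proof needs a finite set of alternatives and the full domain of sequences, and they leave stochastic choice for future work.

In this paper the DM may randomize, and she may direct her search. A consumer decides which seller to visit next, and an auditor decides which file to open. In both cases, what has been seen so far affects where to look. A common bound is now out of the question: a DM who stops after each inspection with probability one half has none. The natural counterpart is a bound \textit{drawn in advance}. We ask whether the DM can be replaced by one who first draws a deterministic procedure with a finite attention span, and then follows it.

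Three obvious approaches fall short. First, one can toss all of the DM's coins in advance. When she directs her search, it can happen that every outcome of the tosses leaves some sequence on which she never stops (Example 1). Second, one can cut the search off at a distant position, but this changes her choice probabilities. Third, one can read every entry up to the last one she would have used. This preserves the choice probabilities, but it can turn a single inspection into infinitely many in expectation.

Our main result, Theorem \ref{thm:main}, shows that a bound drawn in advance is compatible with exact choice probabilities and almost no additional search. Call a procedure \textit{tight} if the probability of going beyond position $n$ tends to zero uniformly over the domain. For a tight procedure and any $\varepsilon>0$, we construct a single lottery over bounded deterministic procedures with three properties. At every sequence in the domain, it has the same choice probabilities, it inspects each position at most $1+\varepsilon$ times as often, and its whole search is within $\varepsilon$ of the original in total variation. Conversely, only tight procedures admit such lotteries for every $\varepsilon$. The set of alternatives and the domain are arbitrary. With finitely many alternatives and the full domain, tightness is equivalent to almost sure stopping on each sequence, and the deterministic case is the Reduction Lemma.

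We then show that the theorem is sharp in two respects. It fails for $\varepsilon=0$, even with two alternatives and even if only the expected total number of inspections is counted. Also, the bound drawn by the lottery cannot be kept close to the length of the original search at a constant cost. Theorem \ref{thm:cost} determines the worst-case cost up to a constant factor.

Section \ref{sec:setup} sets out the model and proves the main theorem. Section \ref{sec:cost} contains the sharpness results, whose proofs are in the Appendix. Section \ref{sec:lit} discusses earlier work.

\section{Setup and a Reduction Lemma for Random Search}\label{sec:setup}

Let $X$ be a non-empty set of \textit{alternatives} and $Y$ a non-empty set of \textit{decisions}. Neither need be finite. A \textit{sequence} is an element $S$ of $X^{\N}$, where $\N=\{1,2,\dots\}$, and a \textit{domain} is a non-empty set $D\subseteq X^{\N}$. We write $[n]=\{1,\dots,n\}$.

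A \textit{history} is a finite, possibly empty, list $h=((i_1,x_1),\dots,(i_m,x_m))$ of distinct positions together with the alternatives found there. An \textit{action} at $h$ is either to inspect a position not in $h$ or to stop with a decision in $Y$. The DM remembers what she has seen, so each position is inspected at most once.

\begin{defn}
A procedure $\pi$ assigns to each history $h$ a countably supported probability distribution $\pi(\cdot\mid h)$ over the actions at $h$. It is pure if all these distributions are point masses.
\end{defn}

At a sequence $S$, a procedure generates a random \textit{run}: the list of its inspections, followed by its decision if it stops. We denote the law of the run by $\PP^\pi_S$. The \textit{reach} $R$ of a run is the supremum of the positions inspected, with $R=0$ if there are none. A run ends in a decision if and only if $R<\infty$.

\subsection{Stopping, tightness and bounded lotteries}

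For a procedure $\pi$ and a domain $D$, put
\[
a_n=\sup_{S\in D}\PP^\pi_S(R>n),\qquad n\ge0 .
\]

\begin{defn}
The procedure $\pi$ stops on $D$ if $\PP^\pi_S(R<\infty)=1$ for every $S\in D$. It is tight on $D$ if $a_n\to0$.
\end{defn}

\begin{defn}
A lottery $\lambda$ is a family $(\sigma_\omega)$ of pure procedures, indexed by a random seed $\omega$, such that the action $\sigma_\omega(h)$ is a random variable with countably many values for each $h$. A bounded lottery is a lottery together with a finite random integer $K(\omega)$, its horizon, such that $\sigma_\omega$ has reach at most $K(\omega)$ on every sequence in $X^{\N}$.
\end{defn}

The law of the seed does not depend on the sequence. We write $\PP^\lambda_S$ for the law of the run of $\sigma_\omega$ at $S$. If $X$ is finite, the runs of a bounded pure procedure form a finite decision tree, and a bounded lottery is a distribution over countably many such trees.

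We describe lotteries by randomized algorithms that request entries of the sequence. To obtain $\sigma_\omega(h)$, execute the algorithm with seed $\omega$ and answer its requests from $h$, until it decides or requests a position outside $h$. That is the action $\sigma_\omega(h)$. If neither ever happens, the action is a fixed decision $y_0$. In our constructions this last case has probability zero at each $S\in D$.

\medskip
\noindent\textbf{Example 1.} Let $X=Y=\{0,1\}$, and group the positions into pairs $\{1,2\}$, $\{3,4\},\dots$. Starting with the first pair, the DM tosses a fair coin to pick a position in the current pair and inspects it. If it holds $0$, she decides $0$. Otherwise she inspects the other position. She decides $1$ if it holds $1$, and moves to the next pair if it holds $0$.

At any sequence, each pair she reaches ends the search with probability at least $1/2$, so the procedure is tight. Yet for \textit{every} outcome of the tosses there is a sequence on which she never stops: in each pair, put $1$ where she looks first and $0$ in the other position.

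\subsection{The main theorem}

\begin{theorem}\label{thm:main}
Let $X$, $Y$ and $D$ be arbitrary. A procedure $\pi$ is tight on $D$ if and only if, for every $\varepsilon\in(0,1]$, there is a bounded lottery $\lambda$ such that for all $S\in D$:
\begin{itemize}
\item[(a)] the decision has the same law under $\PP^\lambda_S$ and $\PP^\pi_S$;
\item[(b)] $\PP^\lambda_S(i\text{ is inspected})\le(1+\varepsilon)\,\PP^\pi_S(i\text{ is inspected})$ for every $i\in\N$;
\item[(c)] $|\PP^\lambda_S(A)-\PP^\pi_S(A)|\le\varepsilon$ for every event $A$ concerning the run.
\end{itemize}
\end{theorem}

By (b), the expected cost of search rises by a factor of at most $1+\varepsilon$, simultaneously for all assignments of non-negative costs to positions. On a compact domain, tightness reduces to stopping.

\begin{corollary}\label{cor:compact}
Let $X$ be a topological space and let $D$ be compact in the product topology. Suppose that, for each fixed list of inspected positions, $\pi(Y\mid h)$ and every $\pi(i\mid h)$ are continuous in the alternatives observed. Then $\pi$ stops on $D$ if and only if, for every $\varepsilon\in(0,1]$, some bounded lottery satisfies (a)--(c) on $D$. In particular, this equivalence holds for every procedure when $X$ is finite and $D=X^{\N}$.
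\end{corollary}

\begin{proof}
The probability $\PP^\pi_S(R\le n)$ is a finite sum, over lists of distinct positions in $[n]$, of products of continuous functions of $S$. If $\pi$ stops on $D$, it increases to $1$ at each $S\in D$. By Dini's theorem the convergence is uniform, so $\pi$ is tight. A tight procedure always stops. Now apply Theorem \ref{thm:main}. For finite $X$, use the discrete topology.
\end{proof}

To prove the theorem we cut the search into stages. Each stage is designated in advance, with a small fixed probability, as one that must end the search. The first such stage gives the horizon. These stages favor early stopping, by an amount that depends on the unknown sequence, and we must cancel this bias exactly. We do so with a \textit{Bernoulli factory}, an algorithm that turns tosses of a coin of unknown bias into a toss of another coin. The following is Theorem 1 of \citet{Huber}, with his slack parameter equal to $1/2$.

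\begin{lemma}[Huber]\label{lem:huber}
For each $C>1$ there is a randomized algorithm with the following property. Given independent tosses of a coin with unknown probability of heads $\gamma\in[0,1/(2C)]$, it returns heads with probability exactly $C\gamma$ and tails otherwise, using at most $19C$ tosses in expectation.
\end{lemma}

Consider i.i.d.\ \textit{trials} $Z_1,Z_2,\dots$ with values in a countable set, each value being labeled \textit{finished} or \textit{unfinished}. Let $\gamma$ be the probability that a trial is unfinished.

\begin{lemma}\label{lem:select}
Let $\varepsilon\in(0,1]$ and $s=\varepsilon/22$. There is a randomized rule, not depending on the law of the trials, for examining them in order and selecting one. It starts by drawing a mode, which is plain, closing or correcting with probabilities $1-3s$, $s$ and $2s$. It has these properties.
\begin{itemize}
\item[(i)] In the plain mode it examines only $Z_1$ and selects it. In the closing mode it never selects an unfinished trial. An unfinished trial can be selected only if it is the first or the second.
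\item[(ii)] If $\gamma\le1/4$, a trial is selected almost surely, and it has the law of $Z_1$.
\item[(iii)] If $\gamma\le1/4$, then for every set $A$ the expected number of examined trials with a value in $A$ is at most $(1+\varepsilon)\PP(Z_1\in A)$.
\end{itemize}
\end{lemma}

\begin{proof}
In the plain mode, select $Z_1$. In the closing mode, select the first finished trial. In the correcting mode, examine $Z_1$ and $Z_2$, and select $Z_1$ unless $Z_1$ is finished and $Z_2$ is not. In that case toss the coin described next, selecting $Z_2$ on heads and $Z_1$ on tails.

Draw $G$ with $\PP(G=k)=2^{-k-1}$ for $k\ge0$. Treating further trials as tosses, with ``unfinished'' as heads, apply Lemma \ref{lem:huber} with $C=2$ a total of $G$ times. The coin shows heads if all $G$ results are heads. This defines the rule, and (i) holds.

Let $\gamma\le1/4$. The coin shows heads with probability
\[
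\sum_{k\ge0}2^{-k-1}(2\gamma)^k=\frac1{2(1-\gamma)} .
\]
The correcting mode therefore selects an unfinished trial with probability
\[
\gamma+\frac{(1-\gamma)\gamma}{2(1-\gamma)}=\frac{3\gamma}{2}.
\]
Averaged over the modes, this probability is $(1-3s)\gamma+2s\cdot3\gamma/2=\gamma$. The selected index depends only on the labels and on the rule's own randomness. So, given its label, the selected trial has the conditional law of $Z_1$ given that label. Each mode terminates almost surely, and (ii) follows.

Since $\EE G=1$, the coin uses at most $38$ trials in expectation. The correcting mode needs it with probability at most $1/4$. The expected number of examined trials is thus at most
\[
(1-3s)+\tfrac43s+2s\left(2+\tfrac{38}4\right)\le1+22s=1+\varepsilon .
\]
The event that $Z_r$ is examined is independent of $Z_r$. Summing over $r$ gives (iii).
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
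If (c) holds, then $a_n\le\varepsilon+\PP(K>n)$. Letting $n\to\infty$ and then $\varepsilon\to0$ shows that $\pi$ is tight. For the converse, let $\pi$ be tight and fix $\varepsilon$. There are four steps.

\medskip
\textit{Step 1: Coding runs.} Give index $i$ to the inspection of position $i$, and index $0$ to every decision. Code an action of index $i$ by the block $0^i1$, and a run by the concatenation of its blocks. A finite binary string is \textit{complete} if it codes a finite run. Let $w_S(u)$ be the probability under $\PP^\pi_S$ that the code begins with $u$.

An incomplete string $u$ with $w_S(u)>0$ consists of blocks for some positions $i_1,\dots,i_m$, followed by $l\ge0$ zeros. Let $h$ be the history formed by these positions and their entries in $S$. The next bit equals $1$ with conditional probability
\[
q_S(u)=\frac{\pi(\text{index}=l\mid h)}{\pi(\text{index}\ge l\mid h)} .
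\]
This depends only on the entries in $h$. We can therefore extend a code bit by bit, requesting the entry at a position when its block is completed. To generate a bit, draw $U$ uniformly from $(0,1)$ and take $1$ if and only if $U<q_S(u)$. The resulting string $u'$ satisfies
\begin{equation}\label{eq:weight}
w_S(u')\ge w_S(u)\min\{U,1-U\}.
\end{equation}

Generating the first $T$ bits requires no position beyond $T$. A run with reach at most $n$ has a code of length at most $n(n+1)+1$. Hence, by tightness,
\[
b(T):=\sup_{S\in D}\PP^\pi_S(\text{the code is longer than }T)\longrightarrow0 .
\]

\textit{Step 2: The lottery.} The seed consists of the following independent variables: uniform variables $U_{j,r,l}$ on $(0,1)$ for $j,r,l\in\N$; for each stage $j$, the randomness of the rule in Lemma \ref{lem:select}, including its mode; and one uniform variable for the final decision.

Set $T_0=0$ and $v_0=1$. For $j\ge1$, let $T_j$ be the least integer above $T_{j-1}$ with $b(T_j)\le v_{j-1}/4$, and let
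\[
v_j=v_{j-1}\prod_{r=1}^{2}\ \prod_{l=1}^{T_j-T_{j-1}}\min\{U_{j,r,l},\,1-U_{j,r,l}\}>0 .
\]
These numbers depend on the seed but not on the sequence.

The algorithm starts with the empty string $u_0$. At stage $j$ it holds an incomplete string $u_{j-1}$ of length $T_{j-1}$. The $r$th trial of the stage extends $u_{j-1}$, using $U_{j,r,1},U_{j,r,2},\dots$, until the string is complete or has length $T_j$. The trial is finished if the string is complete. The algorithm carries out the trials that the rule of Lemma \ref{lem:select} examines, and lets $u_j$ be the selected string. If $u_j$ is incomplete, it moves to stage $j+1$. If $u_j$ is complete, with history $h$, it draws a decision from $\pi(\cdot\mid h)$ conditioned on $Y$.

Let $J$ be the first stage whose mode is closing. It is finite almost surely, and we discard the other seeds. By Lemma \ref{lem:select}(i), the algorithm never gets past stage $J$, whatever the sequence. It therefore defines a bounded lottery $\lambda$ with horizon $K=T_J$.

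\medskip
\textit{Step 3: Exactness.} Fix $S\in D$. Let $\mathcal F_j$ be generated by the seed variables of the first $j$ stages, so that $T_j$ is $\mathcal F_{j-1}$-measurable. An incomplete $u_j$ comes from one of the first two trials of its stage. By \eqref{eq:weight} and induction, $w_S(u_j)\ge v_j$ whenever $u_j$ is incomplete.

Suppose stage $j$ is reached. Given $\mathcal F_{j-1}$, its trials are i.i.d., and each is unfinished with probability at most
\begin{equation}\label{eq:quarter}
\frac{b(T_j)}{w_S(u_{j-1})}\le\frac{b(T_j)}{v_{j-1}}\le\frac14 .
\end{equation}
By Lemma \ref{lem:select}(ii), $u_j$ has the conditional law of a single trial. That is, it equals $u$ with probability $w_S(u)/w_S(u_{j-1})$, for each extension $u$ of $u_{j-1}$ that has length $T_j$ or is complete and shorter.

The algorithm thus arrives almost surely at a complete string $u_\infty$. Put $u_j=u_\infty$ at all later stages. For a complete string $z$, define
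\[
M_j=\ind\{z\text{ begins with }u_j\}\,\frac{w_S(z)}{w_S(u_j)} .
\]
By the conditional law just described, $(M_j)$ is a martingale. It lies in $[0,1]$, starts at $w_S(z)$, and is eventually equal to $\ind\{u_\infty=z\}$. Hence $\PP(u_\infty=z)=w_S(z)$. Call the run coded by $u_\infty$, together with the final decision, the \textit{selected run}. We have shown that it has law $\PP^\pi_S$, which gives (a).

\medskip
\textit{Step 4: Inspections.} Say that a trial \textit{uses} $i$ if it completes a block for position $i$. The algorithm inspects $i$ only if some examined trial uses it. Applying Lemma \ref{lem:select}(ii) and (iii) conditionally on $\mathcal F_{j-1}$, we obtain
\begin{align*}
\PP^\lambda_S(i\text{ is inspected})
&\le\sum_j\EE[\text{number of examined trials of stage $j$ that use }i]\\
&\le(1+\varepsilon)\sum_j\PP(\text{stage $j$ selects a trial that uses }i).
\end{align*}
The selected run inspects $i$ at most once, so the last sum is $\PP^\pi_S(i\text{ is inspected})$. This gives (b).

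If every stage reached is plain, the actual run of the algorithm is the selected run. By \eqref{eq:quarter}, stage $j$ is reached with probability at most $4^{1-j}$, and its mode is independent of that event. The two runs therefore differ with probability at most $3s\sum_{j\ge1}4^{1-j}=4s\le\varepsilon$. This gives (c).
\end{proof}

\subsection{Some remarks}\label{sec:remarks}

Corollary \ref{cor:compact} contains Theorem 1 of \citet{BC}. Let $X$ be finite, and let $d:X^{\N}\to Y$ be such that each $d(S)$ is determined by a finite initial segment of $S$. Apply the corollary to the procedure that reads in order until the value of $d$ is determined and then announces it. Some finite tree has positive probability in the resulting lottery. By (a), this tree decides $d(S)$ at every $S$, so $d$ is bounded. The Dini argument in the corollary is the counterpart of their compactness argument. The additional work lies in passing from tightness to the lottery.

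For discrete $X$, compactness of $D$ is also necessary for every stopping procedure to be tight. If $D$ omits a point $S^*$ of its closure, read in order until the first disagreement with $S^*$. If $D$ is closed but not compact, some position $i$ takes infinitely many values $x_1,x_2,\dots$ on $D$. Inspect $i$ and, on seeing $x_k$, inspect $i+k$ before stopping. Both procedures stop on $D$ and have $a_n=1$ for all $n$.

Property (a) alone follows from the standard quantile construction of a mixed stopping time \citep[Lemma 3]{STV}. Both $\PP^\pi_S(R\le n)$ and the law of the decision given $R=n$ depend only on the first $n$ entries. Draw $U$ uniformly, read in order until $\PP^\pi_S(R\le n)\ge U$, and decide according to that law. On $D$ this ends by position $K=\min\{n:1-a_n\ge U\}$, and off $D$ we stop there. For tight $\pi$ we obtain a bounded lottery with
\begin{equation}\label{eq:quantile}
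\PP(K>n)=a_n .
\end{equation}
However, it inspects every position up to its reach. If $\pi$ inspects one position drawn from a law with infinite mean, this lottery makes infinitely many inspections in expectation. The lottery of Theorem \ref{thm:main} makes at most $1+\varepsilon$.

\section{The Cost of Bounded Attention}\label{sec:cost}

We now ask whether the additional inspections can be avoided, and whether the horizon can be kept short.

\subsection{Reduction without additional search}

An \textit{adversary} supplies the entries during the search. Formally, it is a map that assigns an alternative to each pair consisting of a history and a new position. Unlike a fixed sequence, it can react to the order of inspection.

\begin{proposition}\label{prop:exact}
Let $X$ be finite. There is a bounded lottery $\lambda$ with $\PP^\lambda_S=\PP^\pi_S$ for all $S\in X^{\N}$ if and only if $\pi$ stops almost surely against every adversary.
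\end{proposition}

Example 1 fails this test, because the adversary can answer $1$ and then $0$ in every pair. In that example, even a lottery that is free to search quite differently must pay more at some sequence.

\begin{proposition}\label{prop:zero}
Let $\pi$ be the procedure of Example 1. No bounded lottery has, at every sequence, both the same law of the decision as $\pi$ and at most the same expected number of inspections. In particular, (a) and (b) cannot in general hold together with $\varepsilon=0$.
\end{proposition}

\subsection{Short horizons}

By \eqref{eq:quantile}, the horizon can have tail $a_n$ if inspections are free. By Theorem \ref{thm:main}, inspections can be almost unchanged if the horizon is unrestricted. The next theorem gives the cost of controlling both.

\begin{theorem}\label{thm:cost}
Let $\delta\in(0,1)$.
\begin{itemize}
\item[(i)] Let $X$, $Y$ and $D$ be arbitrary, and let $\pi$ be tight on $D$. There is a bounded lottery that satisfies (a) on $D$, has $\PP(K>n)\le\max\{8a_n,\delta\}$ for all $n$, and satisfies (b) on $D$ with $54\lceil\log_2(4/\delta)\rceil$ in place of $1+\varepsilon$.
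\item[(ii)] Let $X=Y=\{0,1\}$, $D=X^{\N}$ and $c\in\N$. There are a tight procedure, and a sequence $S^0$ at which it makes exactly one inspection, such that the following holds. Every bounded lottery that satisfies (a) on $D$ and has $\PP(K>n)\le\max\{ca_n,\delta\}$ for all $n$ makes at least $\frac12\log_{2c}(1/\delta)$ inspections in expectation at $S^0$.
\end{itemize}
\end{theorem}

Taking $c=8$ shows that the worst-case factor is $\Theta(\log(1/\delta))$ as $\delta\to0$. The lower bound comes from rare findings that call for distant inspections. Only members of the lottery with a long horizon can follow up such a finding. They are drawn rarely, so they must search harder to make the finding often enough, and this cost recurs at each scale of rarity.

\section{Related Literature and Concluding Remarks}\label{sec:lit}

The framework and the deterministic theorem are those of \citet{BC}. The compactness principle behind their theorem goes back to \citet{Konig}. In computability theory it appears as the theorem of Trakhtenbrot and Nerode that a Turing reduction which is total on every oracle is a truth-table reduction.

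The equivalence between randomizing along the way and randomizing at the outset is due to \citet{Kuhn}, and to \citet{Aumann} for infinite games. \citet{STV} prove it for stopping times. Their construction, combined with the Reduction Lemma, is the closest earlier result to ours. It settles the case of finitely many alternatives read in a fixed order, and we do not claim that case, or property (a) by itself, as new. Proposition \ref{prop:exact} is a version of Kuhn's theorem that keeps track of boundedness. Together with Example 1, it shows that Theorem \ref{thm:main} cannot be obtained by passing to an equivalent mixed strategy.

\citet{KO} characterized the functions that admit a Bernoulli factory. \citet{NP} gave fast factories, and \citet{Huber} proved the bound we use. The power series device in the proof of Lemma \ref{lem:select} comes from Nacu and Peres and is also used by Huber. \citet{DHKN} use Bernoulli factories to obtain exact incentive compatibility in mechanism design, a setting in which approximate choice probabilities do not suffice. Our contribution is the staged construction, in which a factory offsets forced stopping and the seed alone fixes the stage lengths, together with the bounds of Section \ref{sec:cost}.

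We have counted inspections only, treating memory and internal computation as free. We do not know how much a bound drawn in advance costs when these are charged as well.

\section*{Appendix: Omitted Proofs}

\begin{center}\textsc{Proof of Proposition \ref{prop:exact}}\end{center}

Suppose that $\lambda$ exists, and fix an adversary. Under either $\pi$ or $\lambda$, a finite run consistent with the adversary has the same probability as it has at any sequence containing its entries. So it has the same probability under $\pi$ as under $\lambda$. Under $\lambda$ these probabilities sum to one. Hence $\pi$ stops almost surely.

Conversely, suppose that $\pi$ stops almost surely against every adversary. For $n\ge0$, let $F_n(h)$ be the minimum, over adversaries, of the probability that $\pi$ started at $h$ makes no further inspection beyond position $n$. Put
\[
G_n(h,i)=\ind\{i\le n\}\min_{x\in X}F_n(h\cdot(i,x)),
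\]
where the dot denotes concatenation. The adversary's choices after different actions are unrelated, so
\begin{equation}\label{eq:recursion}
F_n(h)=\pi(Y\mid h)+\sum_i\pi(i\mid h)\,G_n(h,i).
\end{equation}

Call $h$ reachable if $\pi$ gives positive probability to each of its successive inspections. An adversary can supply the entries of $h$ and then continue in any way. So $\pi$ stops almost surely from a reachable $h$ against every adversary. The adversaries form a compact product of copies of $X$, and the probability minimized in $F_n(h)$ depends on finitely many coordinates. By Dini's theorem, $F_n(h)\uparrow1$. Thus, for reachable $h$ and $\pi(i\mid h)>0$, both $F(h)$ and $G(h,i)$ are distribution functions on $\{0,1,\dots\}$.

The algorithm keeps a budget $\kappa$ which, conditional on arriving at $h$, has distribution function $F(h)$. It draws the initial budget accordingly. At $h$, consider the following joint law of an action and an integer. The action has law $\pi(\cdot\mid h)$. The integer is $0$ after a decision, and has distribution function $G(h,i)$ after action $i$. By \eqref{eq:recursion}, the integer has distribution function $F(h)$. The algorithm draws its action from the conditional law given that the integer equals $\kappa$.

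The action then has law $\pi(\cdot\mid h)$. Given action $i$, the budget has distribution function $G(h,i)$, so $\kappa\ge i$. Suppose $x$ is observed. Since $F_n(h\cdot(i,x))\ge G_n(h,i)$ for all $n$, the quantile coupling allows us to lower $\kappa$ at random so that it has distribution function $F(h\cdot(i,x))$. By induction, the run has law $\PP^\pi_S$ at every $S$. The budget never rises, so its initial value is a horizon. \qed

\begin{center}\textsc{Proof of Proposition \ref{prop:zero}}\end{center}

Let $p(S)$ be the probability that $\pi$ decides $1$, and $e(S)$ its expected number of inspections. For every sequence $T$,
\begin{align*}
p(00T)&=0, & p(11T)&=1, & p(10T)=p(01T)&=\tfrac12p(T),\\
e(00T)&=1, & e(11T)&=2, & e(10T)=e(01T)&=\tfrac32+\tfrac12e(T).
\end{align*}
Call a bounded lottery \textit{good} if, at every $S$, it decides $1$ with probability $p(S)$ and makes at most $e(S)$ inspections in expectation. Regard it as a distribution over countably many finite trees, and let $\sigma$ be a tree of positive probability.

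The tree $\sigma$ decides $0$ at $00T$ and $1$ at $11T$, so it inspects position $1$ or $2$ at $00T$. This holds for all trees in the support, and $e(00T)=1$, so $\sigma$ inspects nothing else there. Thus $\sigma$ starts at position $1$ or $2$, and decides $0$ if it sees $0$.

Next, $\sigma$ decides $1$ at $11\,0^\infty$, and $0$ at both $10\,0^\infty$ and $01\,0^\infty$. It must therefore inspect positions $1$ and $2$ at $11\,0^\infty$. Since $e(11\,0^\infty)=2$, it inspects no others there. So after seeing $1$, it inspects the other position of the first pair. Finally, $p(10\,1^\infty)=p(01\,1^\infty)=1/2$ forces each starting position to have probability at least $1/2$, hence exactly $1/2$.

Condition the lottery on starting at position $1$. View the continuation of each tree after the answers $1$ and $0$ as a tree for the remaining sequence $T$. Let $p'$ and $e'$ be the decision probability and expected number of inspections of the resulting lottery. At $10T$ we have
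\[
\tfrac12p'(T)=\tfrac12p(T),\qquad
\tfrac12+\tfrac12\bigl(2+e'(T)\bigr)\le\tfrac32+\tfrac12e(T).
\]
So this lottery is good. The same holds for starting position $2$.

If a good lottery exists, choose a tree with the least maximal reach among all trees that have positive probability in some good lottery. Its maximal reach is at least $2$. Its continuation has a smaller maximal reach and has positive probability in a good lottery, a contradiction. \qed

\begin{center}\textsc{Proof of Theorem \ref{thm:cost}}\end{center}

\textit{Part (i).} Let $m=\lceil\log_2(4/\delta)\rceil$. For $2\le j\le m$, let $n_j$ be the least $n\ge0$ with $a_n\le2^{-j}$. Put $n_1=-1$ and $n_{m+1}=\infty$. For $j\in[m]$, let $E_j=\{n_j<R\le n_{j+1}\}$. A \textit{$j$-trial} is a fresh simulation of $\pi$, abandoned if it is about to inspect a position beyond $n_{j+1}$.

Fix $S\in D$ and $j\ge2$. Repeat $j$-trials until one is not abandoned, and record whether it lies in $E_j$. This takes at most $4/3$ trials in expectation, and gives a toss of a coin with probability of heads
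\[
\beta_j=1-\frac{\PP^\pi_S(R\le n_j)}{\PP^\pi_S(R\le n_{j+1})}\le2^{-j}.
\]

The algorithm declares each level $j\in\{2,\dots,m\}$ \textit{open} with probability $2^{1-j}$, independently and in advance. It then visits the levels $m,m-1,\dots,2$. At an open level $j$ it applies Lemma \ref{lem:huber} to the coin above, with $C=2^{j-1}$. On heads it commits to $j$ and visits no further level. If it commits to none of these levels, it commits to $1$. Having committed to $j$, it repeats $j$-trials until one is not abandoned and lies in $E_j$, and adopts that trial's decision.

Given that level $j$ is visited, the algorithm commits to it with probability $\beta_j$. By downward induction, it commits to $j$ with probability $\PP^\pi_S(E_j)$. This gives (a).

Each level contributes at most $2^{1-j}\cdot19\cdot2^{j-1}\cdot\frac43<26$ trials in expectation before commitment. Commitment to $j$ is followed by $1/\PP^\pi_S(E_j)$ trials in expectation, so the last phase contributes at most $m$. The expected total is at most $27m$. Given the past, a trial inspects a position with at most the probability that $\pi$ does. So (b) holds with the factor $27m$.

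If level $m$ is not open, take $K=n_{j+1}$, where $j$ is the highest open level, or $j=1$ if none is open. Conditional on level $m$ being open, the algorithm is a lottery $(\sigma_\omega)$ that need not be bounded. Let $\pi'(\cdot\mid h)$ be the law of $\sigma_\omega(h)$ given that $\sigma_\omega$ makes the successive inspections of $h$, defined arbitrarily if that event is null. Multiplying these conditional probabilities along a run shows that $\pi'$ has the same law of runs as this lottery. Its expected number of trials is at most $27m2^{m-1}$, so
\[
\PP^{\pi'}_S(R>n)\le27m2^{m-1}a_n\qquad(S\in D).
\]
Hence $\pi'$ is tight. When level $m$ is open, use instead the bounded lottery that Theorem \ref{thm:main} gives for $\pi'$ with $\varepsilon=1$, together with its horizon. The whole lottery is now bounded. It satisfies (a), and it satisfies (b) with the factor $54m$.

For $2\le j\le m$, the event $K>n_j$ requires an open level that is at least $j$. Therefore $\PP(K>n_j)\le4\cdot2^{-j}$. If $a_n>1/4$, the claimed bound on $\PP(K>n)$ is trivial. Otherwise take the largest $j\le m$ with $a_n\le2^{-j}$, so that $n\ge n_j$. If $j=m$, then $4\cdot2^{-j}\le\delta$. If $j<m$, then $4\cdot2^{-j}<8a_n$. This proves (i).

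\medskip
\textit{Part (ii).} Let $m=\lfloor\log_{2c}(1/\delta)\rfloor$ and $N=(2c)^m$. The procedure inspects a uniformly random position in $[N]$, and decides $0$ if it holds $0$. Otherwise it inspects the rest of $[N]$ and counts the number $t$ of ones in $[N]$. It then inspects position $2N+1-t$ and announces the entry found there. Its reach is at most $2N$, so it is tight. It goes beyond $2N-t$ only if $[N]$ holds at most $t$ ones and the first inspection finds one of them. Thus
\[
a_{2N-t}=t/N\qquad(t\in[N]).
\]
At $S^0=0^N1^\infty$ it makes one inspection and decides $0$.

Take a lottery as in the statement, and let $Q$ be the random set of positions it inspects at $S^0$. Every tree in its support decides $0$ at $S^0$ and $1$ at $1^\infty$, so $|Q|\ge1$.

For $A\subseteq[N]$ with $|A|=t\ge1$, obtain $S^A$ from $S^0$ by putting ones on $A$. At $S^A$ the decision is $1$ with probability $t/N$. A tree in the support that decides $1$ at $S^A$ has $Q\cap A\ne\varnothing$, since it would otherwise behave as at $S^0$. It must also inspect position $2N+1-t$ at $S^A$, since changing that entry to $0$ makes the decision $0$ almost surely. Hence
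\[
t/N\le\PP(K>2N-t,\ Q\cap A\ne\varnothing).
\]
A uniformly random $A$ of size $t$ meets a given $Q$ with probability at most $\min\{1,|Q|t/N\}$. Averaging over $A$ and writing $z=N/t$, we get
\begin{equation}\label{eq:scale}
1\le\EE\bigl[\ind\{K>2N-t\}\min\{z,|Q|\}\bigr].
\end{equation}

Put $z_j=(2c)^j$. For $j\in[m]$, take $t=N/z_j$, which is an integer. Since $1/z_j\ge\delta$, the hypothesis gives $\PP(K>2N-t)\le c/z_j$. Let
\[
\Delta_j=\min\{z_j,|Q|\}-\min\{z_{j-1},|Q|\}\ge0 .
\]
Then $\min\{z_j,|Q|\}\le z_{j-1}+\Delta_j$, and \eqref{eq:scale} yields
\[
1\le\frac{c\,z_{j-1}}{z_j}+\EE\Delta_j=\frac12+\EE\Delta_j .
\]
Summing over $j$ and using $|Q|\ge1$ gives $\EE|Q|\ge1+m/2\ge\frac12\log_{2c}(1/\delta)$. \qed

\end{document}
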